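\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dN}{\mathrm{d_N}}
\newcommand{\dB}{\mathrm{d_B}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\VR}{\operatorname{VR}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fm}{\mathfrak{m}}


\begin{document}

\title{\bfseries A Sharp Threshold for the Preservation of Loops under UMAP}
\author{Claude}
\date{Autonomous unpublished manuscript}
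\maketitle

\begin{abstract}
UMAP is widely used to look for loops in data, yet it comes with no guarantee that loops are preserved.
May, Krishnamoorthy, and Gambill introduced the normalized bottleneck distance $\dN$ between persistence diagrams and asked for a bound on it under UMAP.

We answer this question asymptotically for $n$ nearly regular samples of an arbitrary simple closed $C^1$ curve $\Gamma$.
We study global minimizers of UMAP's negative-sampling loss with a fixed number of neighbors.
The answer depends on the exponent $b\in(1/2,3/2)$ of the kernel $1/(1+ar^{2b})$, and it changes at half the golden ratio, $b_*=(1+\sqrt5)/4\approx0.809$.
For $b\ge b_*$, which includes the default $b\approx0.895$, every limit of the normalized output is a simple closed convex curve, traversed once in the order of the data.
For equally spaced or randomly jittered parameter values the limit is a round circle, whatever the shape of $\Gamma$.
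Hence $\dN$ between input and output converges to $\dN(\Gamma,S^1)$.
For $b<b_*$, every part of the curve is torn, every limit is totally disconnected, and $\dN$ stays bounded away from zero in degrees $0$ and $1$.
\end{abstract}

\section{Introduction}

A loop is the simplest feature that persistent homology detects and clustering does not.
In practice, loops are often sought in a two-dimensional picture produced by dimension reduction (DR), and UMAP \cite{MHM} is one of the most common sources of such pictures.
It is therefore important to know whether a loop in the data appears as a loop in the picture.

UMAP discards the scale of its input, so the ordinary bottleneck distance is unsuited to this comparison.
May, Krishnamoorthy, and Gambill \cite{MKG} removed this obstacle with the normalized bottleneck distance $\dN$.
They bounded $\dN$ in terms of the error $\norm{\Delta}$ of the best rescaling of the input metric, and deduced guarantees for Johnson--Lindenstrauss (JL) projections, multidimensional scaling, and biLipschitz maps.
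All three come with control of large distances.
UMAP has no such control, because it sees only nearest neighbors.
Still, in one of their experiments UMAP turned the boundary of a saddle into an almost round circle.
They closed by asking for bounds on $\dN$ and $\norm{\Delta}$ under UMAP.

This suggests three questions.
Does minimizing the UMAP loss keep a closed curve closed and free of crossings?
Why should the result be round?
And what is $\dN$ between the input and the output?

\subsection{Our Contributions}

Let $X$ be a regular sample of $n$ points from a simple closed $C^1$ curve $\Gamma$ in any dimension (Definition \ref{def:sample}).
Let $Y\subset\R^d$, $d\ge2$, be any global minimizer of the UMAP loss with kernel exponent $b$ (Definition \ref{def:loss}).
We find a sharp transition, as $n\to\infty$, at
\[
  b_*=\frac{1+\sqrt5}{4}.
\]

\noindent\textbf{Theorem \ref{thm:preserve}.}
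\emph{If $b_*\le b<3/2$, then $\diam(Y)\asymp n^{2b/(2b+1)}$, and every limit of $Y/\diam(Y)$ is the boundary of a planar convex body.
For equally spaced or jittered samples, almost surely,}
\[
  \max_{i,j}\left|\frac{|y_i-y_j|}{\diam(Y)}-\Big|\sin\frac{\pi(i-j)}{n}\Big|\right|\longrightarrow0 .
\]

\noindent\textbf{Theorem \ref{thm:destroy}.}
\emph{If $1/2<b<b_*$, then $\diam(Y)\asymp n^{1/(2b)}$, every limit of $Y/\diam(Y)$ is totally disconnected, and $\liminf\dN(X,Y)>0$ in degrees $0$ and $1$.}

\medskip
The first theorem determines the limits of both quantities asked about in \cite{MKG}.

\medskip
\noindent\textbf{Corollary \ref{cor:dN}.}
\emph{If $b_*\le b<3/2$, then for equally spaced or jittered samples, almost surely,}
\[
  \dN(X,Y)\to\dN(\Gamma,S^1),\qquad
  \frac{\norm{\Delta}}{\diam(Y)}\to\min_{\lambda\ge0}\max_{u,v}\Big||\sin\pi(u-v)|-\lambda|\Gamma(u)-\Gamma(v)|\Big| .
\]

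A heuristic explains the golden ratio.
Put $p=2b$.
A chain of $n$ points with spacing $s$ has attraction of order $ns^p$ and repulsion of order $1/s$.
So $s\approx n^{-1/(p+1)}$, and the chain has length $L=ns$.
These leading terms cannot tell a circle from a figure eight or a broken arc.
The shape is decided by the repulsion between distant parts of the chain, which has the much smaller order
\[
  S=nL^{-p}=n^{(1+p-p^2)/(p+1)} .
\]
A large tear saves about $S$ and costs about $\log n$, so it pays exactly when $p^2<p+1$.

The difficulty is that the loss is nonconvex and grows like a power of $n$, whereas above the threshold we need its minimum up to an error $o(S)$ with $S\le1$.
We reach this accuracy through an exact decomposition of the loss into a constant and nonnegative terms (Proposition \ref{prop:decomp}).
Below the threshold, we cut a minimizer at its tears and reassemble the pieces at random.

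\subsection{Related Work}

Sheehy \cite{Sh} and Lotz \cite{Lo} proved that JL projections preserve persistent homology.
Like the bounds in \cite{MKG}, their results rest on the preservation of distances.
For UMAP, Jardine \cite{Ja} studied the stability of the construction that precedes the optimization, and Wegmann's recent review \cite{We} notes the absence of theorems behind the claim that the output preserves topology.
Carlsson and Carlsson \cite{CC} obtain topological guarantees for a different embedding method.

The loss we study was derived by Damrich and Hamprecht \cite{DH}, who also observed that UMAP contracts a planar ring to a curve.
The effect of the kernel on the output was examined by Kobak et al.\ \cite{Ko} and by Islam and Fleischer \cite{IF}.
For the related method t-SNE there are guarantees on the recovery of clusters \cite{AHK,LS}.
Closest to our setting, Calder, Huang, Murray, and Pickarski \cite{CHMP} derived the leading-order continuum energy of t-SNE.
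For maps from an interval to a line, they showed that it has one smooth minimizer and infinitely many discontinuous ones.
We work at a finer order, where tears and crossings become visible.
We know of no earlier theorem that a UMAP minimizer preserves a loop.

The energy that appears at this order is a weighted form of O'Hara's knot energy \cite{OH}.
Abrams et al.\ \cite{ACFGH} proved that circles minimize the unweighted energy.
We use their theorem, and we follow them in deducing convexity from Sallee's theorem \cite{Sa}.
Lemma \ref{lem:finite} adapts an argument of Blatt \cite{Bl}.
Scholtes \cite{Sc} proved convergence of discrete knot energies on equilateral polygons, where tearing is excluded from the start.
The competition between stretching and breaking a chain is familiar from discrete models of fracture \cite{BDG}.

\subsection{Notation and Definitions}

We write $\dB$ for the bottleneck distance between Vietoris--Rips persistence diagrams in a fixed degree, and $\widehat X=X/\diam(X)$.
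Following \cite{MKG}, we set
\[
  \dN(X,Y)=\dB(\widehat X,\widehat Y),\qquad
  \norm{\Delta}=\min_{\lambda\ge0}\max_{i,j}\big||y_i-y_j|-\lambda|x_i-x_j|\big| .
\]
For compact metric spaces, $\dB$ is at most twice the Gromov--Hausdorff distance \cite{CSO}.

\begin{definition}[UMAP loss]\label{def:loss}
Fix integers $K,d\ge2$ and reals $\tau\in(2,2K)$ and $\nu,b>0$, and put $p=2b$.
Given $X=\{x_0,\dots,x_{n-1}\}$, let $\rho_i$ be the distance from $x_i$ to the nearest other point.
Put $\mu_{ij}=\exp(-(|x_i-x_j|-\rho_i)/\sigma_i)$ if $x_j$ is among the $2K$ nearest other points, and $\mu_{ij}=0$ otherwise, where $\sigma_i$ is determined by $\sum_j\mu_{ij}=\tau$.
Set
\[
  w_{ij}=\mu_{ij}+\mu_{ji}-\mu_{ij}\mu_{ji},\qquad
  \deg_i=\sum_jw_{ij},\qquad
  g_{ij}=\frac{\nu(\deg_i+\deg_j)}{2n}.
\]
With $\psi(r)=\log(1+r^p)$ and $\phi(r)=\log(1+r^{-p})$, the loss of $Y=(y_i)\in(\R^d)^n$ is
\[
  E(Y)=\sum_{i<j}w_{ij}\,\psi(|y_i-y_j|)+\sum_{i<j}g_{ij}\,\phi(|y_i-y_j|).
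\]
We call the two sums the attraction and the repulsion.
\end{definition}

Up to a factor of $2$, this is the effective loss of \cite{DH}: the expected loss under negative sampling when both points of a sampled pair are updated.
UMAP's parameter $a$ only rescales $Y$, so we have set $a=1$.
The default settings are $K=7$, $\tau=\log_215$, $\nu=5$, and $b\approx0.895$.

\begin{definition}[Samples]\label{def:sample}
Let $\T=\R/\Z$, and let $\Gamma$ be an injective $C^1$ map from $\T$ to a Euclidean space, with $\Gamma'$ nowhere zero.
Let $\epsilon_0=\epsilon_0(K,\tau)>0$ be the constant of Lemma \ref{lem:weights}.
A sample is \emph{regular} if
\[
  |x_i-\Gamma(i/n)|\le\epsilon_0|\Gamma'(i/n)|/n\quad\text{for all }i.
\]
It is \emph{jittered} if $x_i=\Gamma((i+\xi_i)/n)$, with the $\xi_i$ independent and uniform on $[-\epsilon,\epsilon]$ for a fixed $\epsilon\in[0,\epsilon_0)$.
When $\epsilon=0$ it is \emph{equally spaced}.
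\end{definition}

Jittered samples are regular for large $n$.
The speed of $\Gamma$ is arbitrary, so the sampling density may vary along the curve.
We also write $\Gamma$ for the image of the curve.

Indices lie in $\Z/n\Z$.
An \emph{arc} $I=[i,j]$ runs in the positive direction and consists of $|I|$ \emph{steps} $e=[e,e+1]$.
Sums over arcs range over $1\le|I|\le n/2$.
Each pair of indices then corresponds to one arc, except that an antipodal pair has two, between which we split $g_{ij}$ equally.
An arc is \emph{short} if it has at most $K$ steps, and the letter $J$ always denotes a short arc.

Throughout, $1<p<3$ and $n$ is large.
The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters.
Table \ref{tab:not} collects the remaining notation.

\begin{table}[ht!]
\centering
\caption{Notation used in the proofs.}\label{tab:not}
\begin{tabular}{|l|l|}
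\hline
$p_*=2b_*$ & the golden ratio\\ \hline
$s=n^{-1/(p+1)}$ & spacing of an unbroken chain\\ \hline
$L=ns=s^{-p}$ & length of an unbroken chain\\ \hline
$S=nL^{-p}=s^{p-1}L^{2-p}$ & long-range repulsion; $S\le1$ exactly when $p\ge p_*$\\ \hline
$D=n^{1/p}$ & size of a broken chain; $L=o(D)$ exactly when $p<p_*$\\ \hline
$r_I=|y_i-y_j|$ & distance between the images of the ends of $I=[i,j]$\\ \hline
$F(r)=p/(r(1+r^p))$ & the repulsive force $-\phi'(r)$\\ \hline
\end{tabular}
\end{table}

\section{Methods and Results}

This section uses only the following property of the weights, which we verify for UMAP in Section \ref{sec:app}.

\begin{definition}\label{def:adm}
Fix $\eta>0$.
Weights $w_I\in[0,1]$ are \emph{admissible} if they vanish on arcs that are not short, and $w_J\ge w_{J'}+\eta$ whenever $J'$ extends a short arc $J$ by one step at either end.
\end{definition}

For admissible weights we have $w_J\ge\eta$ and $g_I\asymp1/n$, and
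\[
  E(Y)=\sum_Jw_J\psi(r_J)+\sum_Ig_I\phi(r_I).
\]
Minimizers exist, since $E$ is lower semicontinuous and coercive modulo translations.

We record some elementary facts.
The function $\phi$ is convex and decreasing, and $F(r)\asymp\min(r^{-1},r^{-p-1})$.
There is an $r_0\in(0,1]$ such that $\psi'(r)\asymp r^{p-1}$ and $\psi''(r)\asymp r^{p-2}$ on $(0,r_0]$.
For $0<\sigma\le1/2$,
\begin{equation}\label{eq:sums}
  \sum_{m\ge1}mF(m\sigma)\asymp\sum_{m\le1/\sigma}mF(m\sigma)\asymp\sigma^{-2},
  \qquad
  \sum_{m\ge1}F(m\sigma)\lesssim\sigma^{-1}\log(1/\sigma).
\end{equation}

\subsection{A Straight Chain in Equilibrium}

We first solve the problem in which distances add along arcs.
For step lengths $t=(t_e)$, put $t_I=\sum_{e\subset I}t_e$ and
\[
  H(t)=\sum_Jw_J\psi(t_J)+\sum_Ig_I\phi(t_I).
\]
The attractive and repulsive forces, and their totals across a step $e$, are
\[
  \alpha_J=w_J\psi'(t_J),\qquad \beta_I=g_IF(t_I),\qquad
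  A_e=\sum_{J\supset e}\alpha_J,\qquad R_e=\sum_{I\supset e}\beta_I .
\]

\begin{lemma}\label{lem:equil}
The function $H$ has a unique minimizer on $[s/\log n,\sqrt s\,]^n$.
At this minimizer, $t_e\asymp s$ and $A_e=R_e\asymp s^{p-1}$ for every $e$.
\end{lemma}

\begin{proof}
On this box $H$ is strictly convex, which gives uniqueness.
Put $G_e=\partial H/\partial t_e=A_e-R_e$.
Clearly $A_e\gtrsim t_e^{p-1}$.
By \eqref{eq:sums} we have $R_e\lesssim s^{p-1}\log^2n$, and for every index $i$,
\begin{equation}\label{eq:vertex}
  \sum_{I\text{ with an end at }i}\beta_I\lesssim s^p\log^2n .
\end{equation}
If $t_e=\sqrt s$ then $G_e>0$, contradicting minimality.
Hence $G_e\ge0$ for all $e$, and $G_e>0$ is possible only when $t_e=s/\log n$.

\emph{Step 1: $A_e\lesssim t_e^{p-1}$.}
Let $J$ range over the $2K$ short arcs that end where $e$ begins or begin where $e$ ends.
Then
\[
  2A_e-A_{e-1}-A_{e+1}=2\alpha_e+\sum_J(\alpha_{J\cup e}-\alpha_J),
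\]
where $\alpha_{J\cup e}=0$ if $|J|=K$.
For every $\delta>0$ we have $(x+y)^{p-1}-x^{p-1}\le\delta x^{p-1}+C_\delta y^{p-1}$.
With $\delta$ small, admissibility therefore gives
\[
  \alpha_{J\cup e}-\alpha_J\le\psi'(t_J+t_e)-\psi'(t_J)-\eta\psi'(t_J)\le Ct_e^{p-1}-ct_J^{p-1}.
\]
Also $A_e\lesssim t_e^{p-1}+\sum_Jt_J^{p-1}$, and $|R_e-R_{e\pm1}|\le t_e^{p-1}$ by \eqref{eq:vertex}.
Together these yield
\begin{equation}\label{eq:harnack}
  cA_e\le Ct_e^{p-1}+G_{e-1}+G_{e+1}-2G_e .
\end{equation}
If $\max G>0$, apply \eqref{eq:harnack} at a maximizing step to get $\max G\le A_e\lesssim(s/\log n)^{p-1}$.
So in every case $0\le G\lesssim(s/\log n)^{p-1}$.
Now \eqref{eq:harnack} gives $R_e\le A_e\lesssim t_e^{p-1}$ at all steps.

\emph{Step 2: the points do not accumulate.}
Let $|I|=m$ and $t_I\le1$.
At least $m/3$ steps of $I$ have at least $m/3$ vertices of $I$ on each side.
One of them has $t_e\le3t_I/m$.
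Counting the subarcs of $I$ that contain this step gives
\[
  \frac{m^2}{nt_I}\lesssim R_e\lesssim\Big(\frac{t_I}{m}\Big)^{p-1},
  \qquad\text{so}\qquad t_I\gtrsim(ms)^{1+1/p}.
\]
Thus every arc with $m\le1/s$ steps has $t_I\gtrsim(ms)^{1+1/p}$.
By subdivision, every arc with $m>1/s$ steps has $t_I\gtrsim ms$.

\emph{Step 3: conclusion.}
By Step 2 and $p>1$,
\[
  R_e\lesssim\frac1n\sum_{m\le1/s}m(ms)^{-1-1/p}+\frac1n\sum_{m>1/s}m(ms)^{-p-1}\lesssim\frac1{ns^2}=s^{p-1}.
\]
Hence $t_e^{p-1}\lesssim R_e+G_e\lesssim s^{p-1}$ for all $e$.
This upper bound and \eqref{eq:sums} give $R_e\gtrsim s^{p-1}$, so $t_e\gtrsim s$ by Step 1.
The minimizer is therefore interior, and $G=0$.
\end{proof}

From now on, $t$ denotes this minimizer.

\subsection{Loss Decomposition}

We route each repulsive force along short arcs, so that the total load on $J$ is exactly $\alpha_J$.

\begin{lemma}\label{lem:route}
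There are numbers $\pi_I(J)\in[0,1]$, for $J\subset I$, such that
\[
  \sum_{J:\,e\subset J\subset I}\pi_I(J)=1\ \text{ for all }e\subset I,
  \qquad
  \sum_{I\supset J}\beta_I\pi_I(J)=\alpha_J\ \text{ for all }J.
\]
Consequently $t_I=\sum_J\pi_I(J)t_J$.
Moreover, every pseudometric $\varrho$ on the indices satisfies $\varrho_I\le\sum_J\pi_I(J)\varrho_J$, where $\varrho_I$ is the distance between the ends of $I$.
\end{lemma}

\begin{proof}
For $|J|\ge2$, set $\pi_I(J)=\alpha_J/\sum_{I'\supset J}\beta_{I'}$.
Define $\pi_I(e)$ by the first identity.
An arc that contains $e\subset J$ but not all of $J$ has an end in $J$, so $\sum_{I'\supset J}\beta_{I'}=(1-o(1))R_e$ by \eqref{eq:vertex}.
Since $\alpha_e\gtrsim A_e=R_e$,
\[
  1-\pi_I(e)\le\frac{A_e-\alpha_e}{(1-o(1))R_e}\le1 ,
\]
and hence $\pi_I(e)\ge0$.
The second identity holds by definition when $|J|\ge2$.
For a step $e$, its left side is $R_e-(A_e-\alpha_e)=\alpha_e$.

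The first identity says that $\pi_I$ is a unit flow from one end of $I$ to the other along positively directed short arcs.
Such a flow is a convex combination of directed paths.
The last claim follows from the triangle inequality on each path.
\end{proof}

The tangent line to $\phi$ at $t_I$ reaches zero at $\ell_I=t_I+\phi(t_I)/F(t_I)$, and $t_I\le\ell_I\lesssim1+t_I$.
We truncate distances at this level, which limits what a tear can gain.
For any configuration $Y$, define
\begin{align*}
  P_I&=\sum_{J\subset I}\pi_I(J)\min(r_J,\ell_I),\\
  \cB_I&=g_I\big(\phi(r_I)-\phi(t_I)\big)+\beta_I(P_I-t_I),\\
  \cA_J&=w_J\big(\psi(r_J)-\psi(t_J)\big)-\sum_{I\supset J}\beta_I\pi_I(J)\big(\min(r_J,\ell_I)-t_J\big).
\end{align*}

\begin{proposition}\label{prop:decomp}
Let $p\ge p_*$.
Every $Y$ satisfies
\[
  E(Y)=H(t)+\sum_J\cA_J+\sum_I\cB_I,\qquad \cB_I\ge0 .
\]
Moreover, with $q_J=|r_J-t_J|/s$,
\[
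  \cA_J\gtrsim s^p\min(q_J^2,q_J)\ \text{ if }r_J\le r_0,
  \qquad
  \cA_J\gtrsim\psi(r_J)\ \text{ if }r_J>r_0 .
\]
\end{proposition}

\begin{proof}
The identity follows from $t_I=\sum_J\pi_I(J)t_J$.
A truncated pseudometric is a pseudometric, so $P_I\ge\min(r_I,\ell_I)$ by Lemma \ref{lem:route}.
Since $\phi$ is convex and nonnegative,
\[
  \phi(r)\ge\phi(t_I)-F(t_I)\big(\min(r,\ell_I)-t_I\big)\quad\text{for all }r .
\]
Hence $\cB_I\ge0$.

Lemma \ref{lem:route} also gives $\cA_J\ge w_J\big(\psi(r_J)-\psi(t_J)-\psi'(t_J)(r_J-t_J)\big)$.
The function $\psi$ is convex on $[0,r_0]$, and $\psi''\gtrsim s^{p-2}$ on $[t_J/2,2t_J]$.
This proves the bound for $r_J\le r_0$.

Now let $r=r_J>r_0$.
Since $\psi(t_J)=o(1)$, it suffices to show that the following quantity is $o(\psi(r))$, uniformly in $r$:
\begin{align*}
  \sum_{I\supset J}\beta_I\min(r,\ell_I)
  &\lesssim\frac1n\sum_{m\le n}mF(ms)\min(r,1+ms)\\
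  &\lesssim s^{p-1}\Big(1+\int_1^Lu^{-p}\min(r,u)\,du\Big).
\end{align*}
If $r\le s^{-(p-1)/2}$, the last expression is $O(s^{(p-1)/2})$, while $\psi(r)\ge\psi(r_0)$.
For larger $r$ we have $\psi(r)\gtrsim\log n$, while the expression is $O(s^{p-1}\log n+S)$.
This is $O(1)$ because $p\ge p_*$.
\end{proof}

\subsection{Convergence to a Convex Curve}

Put $\Lambda=\sum_et_e\asymp L$ and $u_i=t_{[0,i]}/\Lambda$ for $0\le i\le n$.
We call a sequence of admissible weights \emph{homogeneous} if
\begin{equation}\label{eq:hom}
  \max_i\Big|u_i-\frac in\Big|\to0
  \qquad\text{and}\qquad
  \max_i\frac1n\Big|\sum_{j<i}\deg_j-\frac in\sum_{j<n}\deg_j\Big|\to0 .
\end{equation}

\begin{theorem}\label{thm:convex}
Let $p_*\le p<3$, and for each $n$ let $Y$ minimize $E$ for some admissible weights.
Every subsequence has a further subsequence along which
\[
  \max_i\Big|\frac{y_i-y_0}{\Lambda}-f\big(U(i/n)\big)\Big|\to0 .
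\]
Here $U$ is a biLipschitz homeomorphism of $\T$, and $f:\T\to\R^d$ parametrizes by arc length the boundary of a two-dimensional convex body.
If the weights are homogeneous, then $U$ is the identity and $f$ is a round circle.
\end{theorem}

We use two known results.
For $h:\T\to\R^d$, write $h[u,z]=|h(u+z)-h(u)|$.

\begin{theorem}\label{thm:known}
Let $f:\T\to\R^d$ be a closed curve parametrized by arc length.
\begin{enumerate}
\item {\rm(Sallee \cite{Sa})} There is a closed convex plane curve $h$ of length $1$, parametrized by arc length and possibly a doubly covered segment, with $h[u,z]\ge f[u,z]$ for all $u,z$.
\item {\rm(Abrams et al.\ \cite[Corollary 1.3]{ACFGH})} For $0<p<3$, the round circle is the only such curve that minimizes $\int_\T\int_0^{1/2}(f[u,z]^{-p}-z^{-p})\,dz\,du$.
\end{enumerate}
\end{theorem}

We first define the limiting energy.
Since $u_{i+1}-u_i\asymp1/n$, along a subsequence the maps $i/n\mapsto u_i$ converge uniformly to a biLipschitz homeomorphism $U$.
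Put $z_I=t_I/\Lambda$.
Along a further subsequence, the measures
\[
  \sum_{I=[i,j]}\frac{g_I}{n}\,\delta_{(u_i,z_I)}
\]
converge weakly to a measure $\fm$ on $\T\times[0,1-c]$.
Their atoms have mass $\asymp n^{-2}$ and spacing $\asymp1/n$ in each coordinate.
So $\fm$ has a bounded density, and this density is bounded below on
\[
  \{(U(x),U(x')-U(x)):x<x'<x+1/2\},
\]
where $U$ is lifted to $\R$.
This region contains $\T\times(0,c)$ and represents almost every unordered pair $\{u,u+z\}$.
For $1$-Lipschitz $h:\T\to\R^d$, define
\[
  \cO(h)=\int\big(h[u,z]^{-p}-z^{-p}\big)\,d\fm(u,z).
\]
The integrand is nonnegative.

\begin{lemma}\label{lem:finite}
If $\cO(h)<\infty$, then $|h'|=1$ almost everywhere and
\[
  \iint_{\T^2}\frac{|h'(x)-h'(x')|^2}{|x-x'|^p}\,dx\,dx'<\infty .
\]
\end{lemma}

\begin{proof}
The integrand of $\cO(h)$ is at least $\frac p2z^{-p-2}(z^2-h[u,z]^2)$, and
\begin{equation}\label{eq:chord}
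  z^2-h[u,z]^2=z\int_u^{u+z}(1-|h'|^2)+\frac12\iint_{[u,u+z]^2}|h'(x)-h'(x')|^2\,dx\,dx' .
\end{equation}
Integrate over $\T\times(0,c)$.
The first term gives $\int_0^cz^{-p}dz\int_\T(1-|h'|^2)$, which is finite only if $|h'|=1$ almost everywhere.
In the second term, a pair at distance $\delta\le c/3$ receives the weight $\int_\delta^c(z-\delta)z^{-p-2}dz\gtrsim\delta^{-p}$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $h$ is $1$-Lipschitz and biLipschitz, and $\cO(h)<\infty$, then
\[
  \limsup\frac{\min E-H(t)}{n\Lambda^{-p}}\le\cO(h).
\]
\end{lemma}

\begin{proof}
Take $y_i=\Lambda h(u_i)$.
Then $r_J\le t_J$, so the quotient is at most
\[
  \sum_I\frac{g_I}{n}\,\Lambda^p\big(\phi(r_I)-\phi(t_I)\big).
\]
Fix a small $\delta>0$.
We have $\Lambda^p\phi(\Lambda x)\to x^{-p}$ uniformly for $x$ bounded away from $0$.
Hence the terms with $z_I>\delta$ converge to the part of $\cO(h)$ with $z>\delta$.

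Let $I=[i,j]$ have $z_I\le\delta$.
Since $F(r)\le pr^{-p-1}$ and $h$ is biLipschitz, its term is at most $C_hn^{-2}z_I^{-p-2}(z_I^2-h[u_i,z_I]^2)$.
Substitute \eqref{eq:chord}, whose first term vanishes by Lemma \ref{lem:finite}.
Two given points $x,x'$ lie in $[u_i,u_j]$ for at most $m+1$ arcs with $m$ steps, and for none unless $m\ge cn|x-x'|$.
So their total weight is at most a constant times
\[
  n^{-2}\sum_{m\ge cn|x-x'|}m\,(m/n)^{-p-2}\lesssim|x-x'|^{-p}.
\]
The terms with $z_I\le\delta$ thus sum to at most $C_h$ times the integral of Lemma \ref{lem:finite} restricted to $|x-x'|\le\delta$.
This tends to $0$ with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
\emph{Step 1: there are no tears.}
For the round circle of length $1$, the integrand of $\cO$ is $O(z^{2-p})$, which is integrable because $p<3$.
Lemma \ref{lem:upper} gives $E(Y)-H(t)\lesssim S\le1$.
By Proposition \ref{prop:decomp}, only $O(1)$ short arcs have $r_J>r_0$, and these have $r_J=O(1)$.
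The others satisfy $\sum\min(q_J^2,q_J)\lesssim s^{-p}=ns$, so $\sum q_J\lesssim n\sqrt s$ by the Cauchy--Schwarz inequality.
Therefore
\begin{equation}\label{eq:l1}
  \sum_J|r_J-t_J|\lesssim1+L\sqrt s=o(L).
\end{equation}
The maps $u_i\mapsto(y_i-y_0)/\Lambda$ are thus $1$-Lipschitz on $\T$ up to an additive $o(1)$.
By the Arzel\`a--Ascoli argument, a subsequence converges uniformly to a $1$-Lipschitz map $f:\T\to\R^d$.

\emph{Step 2: the limit minimizes $\cO$.}
Fix $\delta,\varepsilon>0$, and consider the arcs $I=[i,j]$ with $z_I>\delta$.
For large $n$ we have $\ell_I>\max_Jr_J$, so $|P_I-t_I|=o(L)$ by \eqref{eq:l1}.
Hence $\Lambda^pF(t_I)(P_I-t_I)\to0$ uniformly.
Also $r_I\le\Lambda(f[u_i,z_I]+\varepsilon)$ for large $n$.
Keeping only these $\cB_I$ in Proposition \ref{prop:decomp}, we obtain
\[
  \liminf\frac{E(Y)-H(t)}{n\Lambda^{-p}}\ge\int_{z>\delta}\big((f[u,z]+\varepsilon)^{-p}-z^{-p}\big)\,d\fm .
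\]
Let $\varepsilon\to0$ and then $\delta\to0$.
By monotone convergence, $\cO(f)\le\cO(h)$ for every $h$ as in Lemma \ref{lem:upper}.
In particular $\cO(f)<\infty$, so $f$ has unit speed.

\emph{Step 3: the shape of the limit.}
Let $h$ be the convex curve given by Theorem \ref{thm:known}(1).
Then $\cO(h)\le\cO(f)<\infty$.
For a doubly covered segment, the Lipschitz function $h[u,z]$ vanishes along a line segment with $z>0$, which makes $\cO$ infinite since $p>1$.
So $h$ bounds a convex body with nonempty interior, and is therefore biLipschitz.
Step 2 now gives $\cO(f)=\cO(h)$.
Hence $f$ and $h$ have equal chords for almost every pair of points, and by continuity for every pair.
Thus $f$ is congruent to $h$.

Under \eqref{eq:hom}, $U$ is the identity and $\fm$ is a multiple of Lebesgue measure on $\T\times[0,1/2]$.
Step 2 and Theorem \ref{thm:known}(2) then show that $f$ is a round circle.
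\end{proof}

\subsection{Shattering below the Threshold}

\begin{theorem}\label{thm:shatter}
Let $1<p<p_*$, and let $Y$ minimize $E$ for admissible weights.
Then $\diam(Y)\asymp D$, and the following hold.
\begin{enumerate}
\item For every $N\ge1$, the sum of all $r_e$ other than the $N$ largest is $\lesssim DN^{1-2/p}+L$.
\item For every $\delta>0$ there is a $c_\delta>0$ such that, for large $n$, every arc with at least $\delta n$ steps contains a step with $r_e\ge c_\delta D$.
\end{enumerate}
\end{theorem}

Here $p<2\le d$ and $\phi(r)\le r^{-p}$.
So if $\zeta$ is uniform in a ball of radius $\theta$ in $\R^d$, then
\begin{equation}\label{eq:random}
  \mathbb{E}\,\phi(|x+\zeta|)\lesssim\theta^{-p}\quad\text{for every }x\in\R^d .
\end{equation}
A regular $n$-gon with side $s$ has loss $\lesssim ns^p+s^{-1}\int_0^\infty\phi\lesssim1/s$, so $E(Y)\lesssim1/s$.
Call a step \emph{long} if $r_e>r_1$, where the constant $r_1\ge2$ is chosen in Lemma \ref{lem:surgery}.
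There are $O(1/s)$ long steps.
The other steps satisfy $\sum r_e^p\lesssim1/s$, so H\"older's inequality gives
\begin{equation}\label{eq:small}
  \sum_{e\text{ not long}}r_e\lesssim n^{1-1/p}s^{-1/p}=L .
\end{equation}

Put consecutive long steps in the same group if fewer than $2K$ steps lie between them.
A \emph{tear} is the smallest arc $[i_-,i_+]$ containing a group.
Let $m$ be its number of long steps, $M$ the largest $r_e$ in it, and $v=y_{i_+}-y_{i_-}$ its \emph{displacement}.
It has at most $2Km=o(n)$ steps.
Its \emph{edges} are the short arcs that share a step with it.
Different tears have no edge in common.

A \emph{cut} of a tear labels each interior vertex as left or right.
The $K$ vertices ending at $i_-$ count as left, and the $K$ vertices starting at $i_+$ count as right.
The weight of a cut is the total weight of the edges joining the two sides.
The minimum weight $W$ of a cut satisfies $\eta\le W\le K^2$.
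Put $\theta_*=(|v|-2Kr_1)_+/(2Km)$.
Then
\begin{equation}\label{eq:cut}
  \text{for every }\theta\in[0,\theta_*),\text{ some cut is crossed only by edges with }r_J>\theta .
\end{equation}
Indeed, a path from left to right along edges with $r_J\le\theta$ would give $|v|\le2Kr_1+2Km\theta$.
So we may label as left the interior vertices reachable from the left along such edges.

Removing the interior vertices of $N$ tears leaves $N$ arcs, which we call \emph{pieces}.
Given vectors $z_1,\dots,z_N$ with $\sum z_k=\sum v_k$, we can translate the pieces so that the displacements become $z_k$.
Let $\Phi(z)$ be the resulting repulsion between points in different pieces.

\begin{lemma}\label{lem:surgery}
The constant $r_1$ can be chosen so that every tear has $m\lesssim1$ and $M\lesssim1+|v|$.
Moreover, for any $N$ tears and any such $z$,
\begin{equation}\label{eq:surgery}
  \sum_kW_k\psi(|v_k|)\le\sum_kW_k\psi(|z_k|)+\Phi(z)+CN .
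\end{equation}
\end{lemma}

\begin{proof}
Until $r_1$ is chosen, constants do not depend on it.
Let $\omega(\theta)$ be the total weight of the edges of a tear with $r_J>\theta$.
Then $\omega\ge W$ on $[0,\theta_*)$ by \eqref{eq:cut}.
Also $\omega\ge\eta$ on $[0,M)$, and $\omega\ge\eta m$ on $[0,r_1]$.
Hence
\[
  \omega\ge W\mathbf 1_{[0,\theta_*)}+\eta\mathbf 1_{[\theta_*,M)}+(\eta m-K^2)\mathbf 1_{[0,r_1]} .
\]
The attraction on these edges is $\int_0^\infty\omega\,d\psi$.
We have $\psi(r)=p\log(1+r)+O(1)$, $\theta_*\le|v|$, and $1+|v|\lesssim r_1m(1+\theta_*)$.
So this attraction is at least
\begin{equation}\label{eq:old}
  W\psi(|v|)+\eta\big(\psi(M)-\psi(|v|)\big)_++\eta m\psi(r_1)-C(m+\log r_1).
\end{equation}

We now build a competitor.
Translate the pieces, and take a minimum cut of each chosen tear.
Place each interior vertex independently and uniformly in the unit ball around the new position of $i_-$ or $i_+$, according to its label.
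Edges crossing the cut now have length at most $|z_k|+2Kr_1$.
Among the other edges, $O(m)$ join interior vertices and have length at most $2$, and the remaining $O(1)$ have length at most $2Kr_1$.
So the new attraction on the edges of the $k$th tear is at most $W_k\psi(|z_k|)+C(m_k+\log r_1)$.
By \eqref{eq:random} and $g_I\lesssim1/n$, each interior vertex has expected total repulsion $O(1)$.
All remaining attraction, and the repulsion within each piece, is unchanged.

Apply this to a single tear with $z_1=v$.
Minimality and \eqref{eq:old} give
\[
  \eta\big(\psi(M)-\psi(|v|)\big)_++\eta m\psi(r_1)\le C_1(m+\log r_1).
\]
Fix $r_1$ with $\eta\psi(r_1)\ge2C_1$.
Then $m\lesssim1$ and $M\lesssim1+|v|$.
The same comparison for $N$ tears gives \eqref{eq:surgery}.
\end{proof}

\begin{lemma}\label{lem:decay}
The $N$th largest long step has $r_e\lesssim DN^{-2/p}$.
\end{lemma}

\begin{proof}
Order the tears so that $|v_1|\ge|v_2|\ge\cdots$.
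By Lemma \ref{lem:surgery}, it suffices to prove $1+|v_N|\lesssim DN^{-2/p}$.
The right side is $\gtrsim1$, because $N\lesssim1/s\le\sqrt n$.

First let $N\ge2$.
We may assume $|v_N|\ge DN^{-2/p}$.
Choose $q$ with $2^q\le N<2^{q+1}$, and put $\theta_l=4^{-l/p}D$.
Number the vertices $0,\dots,n-1$ starting from the right end of tear $1$, and locate each tear at its midpoint.
For each $l=1,\dots,q$, divide $[0,n)$ into $2^l$ equal half-open intervals.
In each interval, mark the first and the last of the tears $2,\dots,N$ located there.
Let $l_k$ be the least level at which tear $k$ is marked, with $l_k=q$ if it is never marked.
Then
\begin{equation}\label{eq:levels}
  \sum_{k=2}^N(q-l_k)\le\sum_{l=1}^q2^{l+1}(q-l)\lesssim N .
\end{equation}

For $k\ge2$, choose $z_k$ independently and uniformly in the ball of radius $\theta_{l_k}$ about $0$.
Let $z_1$ close the loop.
Then $|z_1|\le N|v_1|+ND\le2N^3|v_1|$, so $\psi(|z_1|)-\psi(|v_1|)\le CN$.

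Take $i<j$ in different pieces.
The new vector $y_j-y_i$ is a fixed vector plus the sum of the $z_k$ over the chosen tears between $i$ and $j$, and there is at least one such tear.
Suppose $j-i\ge2^{-l}n$ with $l\le q$.
The interval of level $l$ containing that tear misses $i$ or $j$, so one of its two marked tears also lies between $i$ and $j$.
By \eqref{eq:random}, the expected value of $\phi$ for this pair is $\lesssim\theta_l^{-p}=4^l/n$.
When $j-i<2^{-q}n$, it is $\lesssim\theta_q^{-p}$.
There are $O(2^{-l}n^2)$ pairs with $j-i<2^{1-l}n$, so
\[
  \mathbb{E}\,\Phi(z)\lesssim\sum_{l=1}^q\frac1n\cdot\frac{n^2}{2^l}\cdot\frac{4^l}{n}\lesssim N .
\]
For $k\ge2$ we have $\psi(|z_k|)\le\psi(\theta_q)+(q-l_k)\log4$.
Taking expectations in \eqref{eq:surgery} and using \eqref{eq:levels}, we get
\[
  \big(\psi(|v_N|)-\psi(\theta_q)\big)\sum_{k=2}^NW_k\le CN .
\]
Hence $1+|v_N|\lesssim1+\theta_q\lesssim DN^{-2/p}$.

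Finally, $|v_1|$ is at most the sum of $r_e$ over the steps outside tear $1$.
By \eqref{eq:small} and the case $N\ge2$, this sum is $\lesssim L+D\sum_{N\ge2}N^{-2/p}\lesssim D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shatter}]
Part (1) and the bound $\diam(Y)\lesssim D$ follow from Lemma \ref{lem:decay} and \eqref{eq:small}.
Part (2) implies $\diam(Y)\gtrsim D$, so it remains to prove (2).

Put $n_l=\lfloor n/8^l\rfloor$ and
\[
  \chi_l=\max_{|I|=n_l}\ \log^+\frac{D}{1+\max_{e\subset I}r_e}\ \le\log D .
\]
We claim that, whenever $8\le8^l\le\sqrt n$,
\begin{equation}\label{eq:descent}
  64^{-l}\exp(c\chi_l)\le C(1+\chi_{l+1}).
\end{equation}
We may assume $\chi_l>0$.
Let $I$ attain the maximum, so that its steps have $r_e\le D\exp(-\chi_l)$.
Put $\kappa=\min\{1-p/2,\ 1-p^2/(p+1)\}>0$, and note that $L\le D^{1-\kappa}$.
By Lemma \ref{lem:decay} and \eqref{eq:small}, the image of $I$ has diameter
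\[
  \lesssim L+D\sum_{N\ge1}\min\big(\exp(-\chi_l),N^{-2/p}\big)\lesssim D\exp(-\kappa\chi_l).
\]

Choose consecutive subarcs $I_1,\dots,I_8$ of $I$, each with $n_{l+1}$ steps.
Within $O(1)$ indices of any step $e$ there is a cut whose $O(1)$ crossing edges all satisfy $1+r_J\gtrsim1+r_e$.
If $r_e$ is below a large constant, simply separate the vertices on the two sides of $e$.
Otherwise use \eqref{eq:cut}, since $\theta_*\gtrsim r_e$ by Lemma \ref{lem:surgery}.
Take such cuts at the largest steps of $I_2$ and $I_6$, and let $V$ be the set of vertices between them.
Then $V$ contains $I_4$ and misses $I_8$.
Since $D\exp(-\kappa\chi_l)\ge1$, the repulsion between $V$ and its complement is
\[
  \gtrsim\frac{n_{l+1}^2}{n}\big(D\exp(-\kappa\chi_l)\big)^{-p}\gtrsim64^{-l}\exp(p\kappa\chi_l).
\]
Translate $V$ by a uniform vector in the ball of radius $D$.
By \eqref{eq:random}, this repulsion becomes $O(1)$ in expectation.
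The attraction rises by $O(1+\chi_{l+1})$.
Minimality now gives \eqref{eq:descent}.

For a large constant $C_2$, inequality \eqref{eq:descent} shows that $\chi_l\ge C_2l$ implies $\chi_{l+1}\ge2\chi_l\ge C_2(l+1)$.
Fix $l$.
If $\chi_l\ge C_2l$, then $\chi_{l'}\ge2^{l'-l}$ for $l'=\lfloor\log_8\sqrt n\rfloor$, which exceeds $\log D$ when $n$ is large.
So $\chi_l<C_2l$ for large $n$.
Choosing $l$ with $8^{-l}\le\delta$ proves (2).
\end{proof}

\section{Applications in Dimension Reduction}\label{sec:app}

We now check that the weights computed by UMAP satisfy our hypotheses, and then translate the results into statements about persistence.

\subsection{UMAP Weights along a Curve}

\begin{lemma}\label{lem:weights}
There are $\epsilon_0,\eta>0$, depending only on $K$ and $\tau$, such that the weights of a regular sample are admissible for large $n$.
\end{lemma}

\begin{proof}
Take $\epsilon_0<1/8$.
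Since $\Gamma$ is injective and $\Gamma'$ is continuous and nonzero, for large $n$ the $2K$ nearest neighbors of $x_i$ are $x_{i\pm1},\dots,x_{i\pm K}$.
For $1\le m\le K$, the normalized distances $n|x_i-x_{i\pm m}|/|\Gamma'(i/n)|$ are within $2\epsilon_0+o(1)$ of $m$.
The numbers $\mu_{ij}$ depend only on these normalized distances.

If the normalized distances equal $m$ exactly, then $\mu_{i,i\pm m}=q^{m-1}$, where $q\in(0,1)$ solves $2\sum_{m=1}^Kq^{m-1}=\tau$.
The weights $w_J=1-(1-q^{|J|-1})^2$ are then positive and strictly decreasing in $|J|$.
Near this configuration $\rho_i$ is a Lipschitz function of the distances, and by the implicit function theorem so are $\sigma_i$ and the weights.
The strict inequalities therefore persist, with a uniform margin, when $\epsilon_0$ is small.
\end{proof}

\begin{lemma}\label{lem:jitter}
The weights of a jittered sample are almost surely homogeneous.
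\end{lemma}

\begin{proof}
We first show that the equilibria $t,t'$ of two admissible weight vectors $w,w'$ satisfy
\begin{equation}\label{eq:stab}
  \norm{t-t'}_2\lesssim s\norm{w-w'}_2 .
\end{equation}
Let $H,H'$ be the corresponding functions.
By Lemma \ref{lem:equil}, $t$ and $t'$ are critical points lying in a box $[cs,Cs]^n$, on which the Hessian of $H$ is $\gtrsim s^{p-2}$.
Thus $s^{p-2}\norm{t-t'}_2\lesssim\norm{\nabla H(t')-\nabla H'(t')}_2$.
The attraction contributes $O(s^{p-1}\norm{w-w'}_2)$ to the right side.
In coordinate $e$, the repulsion contributes at most a constant times
\[
  \sum_ik(e,i)\,|\deg_i-\deg_i'|,\qquad
  k(e,i)=\frac1n\sum_{I\supset e\text{ with an end at }i}F(t'_I).
\]
By \eqref{eq:sums}, all row and column sums of $k$ are $\lesssim s^{p-1}$, and hence so is its operator norm.
This proves \eqref{eq:stab}.

Let $w(\xi)$ be the weights computed from the distances $|i-j+\xi_i-\xi_j|$ between nearby indices, and let $t(\xi)$ be their equilibrium.
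By the proof of Lemma \ref{lem:weights}, $w(\xi)$ is admissible, and the actual weights differ from it by $o(1)$ uniformly.
Then \eqref{eq:stab} gives $\norm{t-t(\xi)}_1=o(L)$.
So it suffices to verify \eqref{eq:hom} for $w(\xi)$.

Each entry of $w(\xi)$ is a Lipschitz function of $O(1)$ nearby coordinates of $\xi$.
By \eqref{eq:stab}, the sums $s^{-1}t_{[0,i]}(\xi)$ and $\sum_{j<i}\deg_j(\xi)$ are $O(\sqrt n)$-Lipschitz in $\xi$ for the Euclidean norm.
By uniqueness of the equilibrium and cyclic symmetry, their expectations are proportional to $i$.
A $1$-Lipschitz function of a uniform point in the unit cube deviates from its mean by more than $x$ with probability at most $2\exp(-cx^2)$ \cite{Le}.
By a union bound and the Borel--Cantelli lemma, almost surely all these sums are within $O(\sqrt n\log n)$ of their means for large $n$.
This gives \eqref{eq:hom}.
\end{proof}

\subsection{Homology Preservation under UMAP}

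Limits of $\widehat Y$ below are subsequential Hausdorff limits, taken after translating $y_0$ to the origin.
We use the following observation about a cyclically ordered cloud $Z$ of $n$ points.
Suppose that consecutive points are closer than $\varepsilon$, and that any two points closer than $\delta>\varepsilon$ are fewer than $n/3$ steps apart.
Then the \emph{data cycle} $z_0z_1\cdots z_{n-1}z_0$ lies in $\VR(Z,\varepsilon)$ and is nonzero in $H_1(\VR(Z,\delta))$.
Indeed, $z_i\mapsto i/n$ extends linearly over simplices to a map into $\T$ that has degree one on this cycle.
In particular, the data cycle of $\widehat X$ is born at scale $o(1)$ and survives to a scale $\delta_\Gamma>0$.

\begin{theorem}[Loop preservation]\label{thm:preserve}
Let $b_*\le b<3/2$, let $X$ be a regular sample of $\Gamma$, and let $Y$ minimize the UMAP loss.
\begin{enumerate}
\item We have $\diam(Y)\asymp n^{2b/(2b+1)}$, and every limit of $\widehat Y$ is the boundary of a two-dimensional convex body.
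\item The data cycle of $\widehat Y$ is born at scale $o(1)$ and survives to a scale bounded away from zero. In degree $0$, $\dN(X,Y)\to0$.
\item For equally spaced or jittered samples, almost surely,
\[
  \max_{i,j}\left|\frac{|y_i-y_j|}{\diam(Y)}-\Big|\sin\frac{\pi(i-j)}{n}\Big|\right|\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:convex} applies by Lemma \ref{lem:weights}, and it suffices to check each claim along the subsequences it provides.
A closed convex curve of length $1$ has diameter between $1/\pi$ and $1/2$, which gives (1).
The map $f\circ U$ is continuous and injective, so the observation above applies to $\widehat Y$.
All steps of $\widehat X$ and $\widehat Y$ have length $o(1)$, and hence so do all their finite bars in degree $0$.
This gives (2).
Part (3) follows from Lemma \ref{lem:jitter} and the homogeneous case of Theorem \ref{thm:convex}.
\end{proof}

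\begin{theorem}[Loop destruction]\label{thm:destroy}
Let $1/2<b<b_*$, let $X$ be a regular sample of $\Gamma$, and let $Y$ minimize the UMAP loss.
Then $\diam(Y)\asymp n^{1/(2b)}$.
For each $\varepsilon\in(0,1)$ and large $n$, every component of $\VR(\widehat Y,\varepsilon)$ has diameter less than $C\varepsilon^{1-b}$.
Consequently every limit of $\widehat Y$ is totally disconnected, and $\liminf\dN(X,Y)>0$ in degrees $0$ and $1$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:shatter} gives the diameter.
It also shows that $\widehat Y$ is a union of $N$ sets whose diameters sum to at most $CN^{1-1/b}+o(1)$.
A path in $\VR(\widehat Y,\varepsilon)$ can be shortcut so that it visits each of these sets at most once.
So its ends are at distance at most $CN^{1-1/b}+N\varepsilon+o(1)$.
Taking $N=\lceil\varepsilon^{-b}\rceil$ gives the bound on components.
A connected subset of a limit obeys the same bound for every $\varepsilon$, so it is a point.

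For small fixed $\varepsilon$, the complex $\VR(\widehat Y,\varepsilon)$ is disconnected.
Thus $\widehat Y$ has a finite bar of length at least $\varepsilon$ in degree $0$, and $\dN(X,Y)\ge\varepsilon/2-o(1)$ in that degree.

In degree $1$, fix $\varepsilon<\delta_\Gamma/4$ so small that $C(2\varepsilon)^{1-b}<\delta_\Gamma-\varepsilon$.
If $\dN(X,Y)<\varepsilon$ with $n$ large, then $\widehat Y$ has a bar born before $2\varepsilon$ and dying after $\delta_\Gamma-\varepsilon$.
This is impossible, because each component of $\VR(\widehat Y,2\varepsilon)$ lies in a single simplex at scale $C(2\varepsilon)^{1-b}$.
\end{proof}

\begin{corollary}\label{cor:dN}
Let $b_*\le b<3/2$.
For equally spaced or jittered samples, almost surely, $\dN(X,Y)\to\dN(\Gamma,S^1)$ in every degree, where $S^1$ is a round Euclidean circle, and
\[
  \frac{\norm{\Delta}}{\diam(Y)}\to\min_{\lambda\ge0}\max_{u,v\in\T}\Big||\sin\pi(u-v)|-\lambda|\Gamma(u)-\Gamma(v)|\Big| .
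\]
\end{corollary}

\begin{proof}
We have $\widehat X\to\widehat\Gamma$ in the Gromov--Hausdorff distance, and $\widehat Y\to\widehat{S^1}$ by Theorem \ref{thm:preserve}(3).
Stability of $\dB$ gives the first limit.
For the second, $\norm{\Delta}/\diam(Y)$ is the minimum over $\lambda\ge0$ of $\max_{i,j}\big||y_i-y_j|/\diam(Y)-\lambda|x_i-x_j|\big|$.
Only $\lambda\le2/\diam(X)$ can be optimal, and for bounded $\lambda$ this maximum converges uniformly to the stated one.
\end{proof}

\begin{remark}
For such samples of a round circle and $1/2<b<3/2$, we conclude that $\dN(X,Y)\to0$ in degree $1$ if and only if $b\ge b_*$.
No bound tending to zero can hold for all curves.
The degree $1$ diagram of $\widehat{S^1}$ is the single point $(0,\sqrt3/2)$ \cite{AA}, so for a very thin ellipse the limit of $\dN(X,Y)$ is close to $\sqrt3/4$.
\end{remark}

\section{Discussion}

At the default exponent, minimizing the UMAP loss keeps a regularly sampled loop closed, simple, and correctly ordered.
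For jittered samples it also erases the geometry of the loop.
A saddle boundary, a knot, and a thin ellipse all produce the same normalized diagram in the limit.
In this setting, a long bar in the output reflects the presence of a loop in the data, but its length says nothing about how prominent that loop is.

Both sides of the threshold can be reached with standard settings, since taking \texttt{min\_dist} close to zero gives $b\approx0.79$.
The transition is asymptotic, however.
At $b=0.79$ the gain $S$ grows only like $n^{0.03}$, so we make no prediction of tearing at practical sample sizes.
Our results also concern global minimizers, and we do not claim that stochastic gradient descent finds them.

Regular sampling enters the positive result through the monotonicity of the weights in Lemma \ref{lem:equil}.
The proof of Theorem \ref{thm:shatter} does not use monotonicity.
It needs only that the weights lie in $[0,1]$, vanish beyond $K$ steps, and are bounded below on single steps.
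Does Theorem \ref{thm:convex} hold in that generality, or for independent samples with a growing number of neighbors?

For $b\ge3/2$ the energy $\cO$ of a circle is infinite.
We expect a bending energy to take its place, but we have not proved this.
It would also be useful to treat data on a graph with several loops, where the junctions contribute to the loss, and to find the corresponding statement for t-SNE.

\end{document}
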